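# A SHARP THRESHOLD FOR THE LAVRENTIEV REGULARIZATION OF CURVED STATE CONSTRAINTS ON PERTURBED MESHES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state-constrained control problem for $-\Delta+1$ on a convex polygon or polyhedron is discretized by linear elements on a quasi-uniform mesh of size $h$. The constraints are imposed at the nodes, with a Lavrentiev parameter $\lambda\ge0$. We study the discrete solution in an interior part of the exact active set where the data are smooth and the multiplier is positive. For small $\lambda\ge h$, the $L^2$-error of the multiplier there is $O(\lambda+h^2/\lambda^2)$. If the active bound has nonzero Hessian and the nodes of an arbitrary quasi-uniform mesh are perturbed at random, this threshold is sharp: as $\lambda,h\to0$, the multipliers converge in mean if and only if $h/\lambda\to0$. For $\lambda=o(h)$, in particular without regularization, the expected fraction of active nodes then tends to zero, and the multipliers blow up in every $L^r$, $r>1$. Finally, a planar example with a smooth solution shows that the unregularized controls need not converge faster than $h$.

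**Key words.** Elliptic optimal control, pointwise state constraints, Lavrentiev regularization, Lagrange multipliers, active sets, finite elements, random meshes

**AMS subject classifications.** 49K20, 49M25, 65N15, 65N30

**1. Introduction.** Our subject is the finite element approximation of the problem

$$
(\mathrm P)\quad\begin{cases}\text{minimize}& J(y,u):=\dfrac12\displaystyle\int_\Omega(y-y_d)^2dx+\dfrac\kappa2\int_\Omega(u-u_d)^2dx\\[4pt]
\text{subject to}& Ay:=-\Delta y+y=u\ \text{ in }\Omega,\qquad\partial_ny=0\ \text{ on }\partial\Omega\\
\text{and}& y_a\le y\le y_b\ \text{ in }\Omega.\end{cases}
$$

We denote its solution by $(\bar y,\bar u)$, and we combine the multipliers of the two bounds into one signed measure $\mu$.

Meyer, Prüfert and Tröltzsch [12] replace the state constraints by $y_a\le\lambda u+y\le y_b$. They prove that the controls converge as $\lambda\downarrow0$, and they compare an interior point method with an active set strategy. Their first experiment has curved bounds and bounded exact multipliers. On a fixed unstructured mesh, the active set method finds both multipliers with errors below 6% for $\lambda=10^{-4}$, but with errors of 53% and 66% for $\lambda=0$. They regard this as a benefit of the regularization.

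The later error analysis does not account for such a benefit. Deckelnick and Hinze [7] and Meyer [11] proved convergence rates for the control without any regularization. Casas, Mateos and Vexler [4] and Brenner, Gedicke and Sung [2] reached the order $h$, up to logarithms, under suitable regularity assumptions. In the estimates of Cherednichenko and Rösch [5] and Hinze and Meyer [10], regularization is one more source of error. These results concern controls and states. The mesh dependence of active set iterations is studied in [14].

We ask when the discrete multiplier and the discrete active set approximate their exact counterparts. Singular parts of $\mu$ are typically found on the boundary of the active set, see Bergounioux and Kunisch [1]. We therefore work in its interior, where no difficulty would be expected.

Throughout, $\Omega\subset\mathbb R^n$, $n=2,3$, is a bounded convex polygon or polyhedron, $\kappa>0$, $y_d\in L^2(\Omega)$ and $u_d\in H^2(\Omega)$. The bounds are Lipschitz continuous with $y_a<y_b$ on $\bar\Omega$. A *mesh* is a conforming triangulation of $\Omega$ whose elements have diameter at most $2h$ and contain a ball of radius $c_0h$, with $c_0>0$ fixed. Let $V_h$ be the space of continuous piecewise linear functions, with nodes $x_i$ and nodal basis $\varphi_i$. With $a(y,\chi)=\int_\Omega(\nabla y\cdot\nabla\chi+y\chi)\,dx$ and $\lambda\ge0$, the discrete problem is

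$$
(\mathrm P_{\lambda,h})\quad\begin{cases}\text{minimize}& J(y,u)\ \text{ over }y,u\in V_h\\
\text{subject to}& a(y,\chi)=\int_\Omega u\chi\,dx\ \text{ for all }\chi\in V_h\\
\text{and}& y_a(x_i)\le\lambda u(x_i)+y(x_i)\le y_b(x_i)\ \text{ for all }i.\end{cases}
$$

For $\lambda=0$, this is the variational discretization of [7], up to the term $u_d-P_hu_d=O(h^2)$ in the control, where $P_h$ is the $L^2$-projection onto $V_h$. We write $(y_h,u_h)$ for the solution and $\mu_h\in V_h$ for the multiplier, see (2.2). The set of nodes at which the upper bound is attained is $\mathcal A_h$.

We make the following local assumption of strict complementarity.

**(S)** *In an open set $\omega_0\subset\Omega$, the functions $y_b,y_d,u_d$ are of class $C^\infty$, we have $\bar y=y_b$, and the density $\mu=\kappa A(u_d-Ay_b)-y_b+y_d$ is positive.*

The formula for $\mu$ follows from (2.1) below. Outside $\omega_0$, nothing is assumed about $\mu$ or the active set. We fix an open cube $\omega\Subset\omega_0$ and put

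$$\vartheta_h:=\frac{\#(\mathcal A_h\cap\omega)}{\#\{i: x_i\in\omega\}}.$$

Every point of $\omega$ is active for (P), so one would hope that $\vartheta_h\to1$. For small $\lambda+h$ we prove the following.

* On every mesh, if $h\le\lambda$, then $\|\mu_h-\mu\|_{L^2(\omega)}\le C(\lambda+h^2/\lambda^2)$ and $1-\vartheta_h\le C(\lambda+h^2/\lambda^2)^2$ (Theorem 3.2).

* Let $D^2y_b\neq0$ at every point of $\bar\omega$. Move the interior nodes of any quasi-uniform mesh independently and uniformly within the distance $\delta h$, for a fixed small $\delta>0$. Then, for some $\gamma>0$,
$$\mathbb E\|\mu_h-\mu\|_{L^1(\omega)}\ge c\min\{1,h^2/\lambda^2\},\qquad \mathbb E\,\vartheta_h\le C(h+\lambda/h)^\gamma .$$
This is our main result, Theorem 5.4. The lower bound also holds on deterministic meshes that satisfy a computable condition (Theorem 4.1).

* For $\lambda=0$, $n=2$ and $y_b=|x|^2$ near $\bar\omega$, there are meshes on which $\|u_h-\bar u\|_{L^2(\Omega)}\ge ch$, even if $\bar u$, $\bar y$ and $\mu$ are smooth (Theorem 6.3).

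Thus, for curved bounds and perturbed meshes, the unregularized discretization classifies almost all nodes of $\omega$ wrongly, and regularization repairs this at the scale $\lambda\approx h$. To our knowledge, neither fact has been proved before.

The failure starts from the well-known pointwise inconsistency of the finite element Laplacian on irregular meshes, cf. [9]. The nodal values of the bound differ from those of its Ritz projection by a rough function of size $h^2$. We show that these differences are in general position, so that the discrete state can meet only a few of them. The key step is to continue the finite element solution as a rational function of the position of one node, and to send this node to infinity.

Random perturbation of an arbitrary instance is the viewpoint of smoothed analysis [15]. The cut-off technique comes from Nitsche and Schatz [13], and the induction in Lemma 5.1 is modelled on vertex splitting in rigidity theory [17]. Lower bounds of another kind, for the second-order obstacle problem, are due to Christof and Meyer [6].

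*Notation.* The norm and inner product of $L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$, and $\|\cdot\|_G$ is the norm of $L^2(G)$. The support of $\varphi_i$ is the *star* of $x_i$. The nodal interpolant is $I_h$. Constants in $\lesssim$ and $O(\cdot)$ may depend on the data, on $c_0$ and $\delta$, and on fixed subdomains and cut-off functions. They do not depend on $\lambda$, $h$ or the particular mesh. All statements assume (S) and that $\lambda+h$ is sufficiently small.

**2. Optimality conditions and auxiliary estimates.** Let $S$ and $S_h$ be the continuous and the discrete solution operator of the state equation. Since $\Omega$ is convex, $S:L^2(\Omega)\to H^2(\Omega)$ is bounded, and

$$\|Sg-S_hg\|+h^{n/2}\|Sg-S_hg\|_{L^\infty}\lesssim h^2\|g\|.$$

Moreover, $S$ maps measures on $\bar\Omega$ injectively and boundedly into $W^{1,r}(\Omega)$ for $r<n/(n-1)$, and hence into $L^{5/2}(\Omega)$, see [3]. The projection $P_h$ is bounded in $L^\infty(\Omega)$ uniformly in $h$, see [8]. Standard interpolation and inverse estimates are used freely.

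Injectivity on measures implies that $S(L^\infty(\Omega))$ is dense in $C(\bar\Omega)$. Hence there are $\hat u\in L^\infty(\Omega)$ and $\sigma>0$ with $y_a+\sigma\le S\hat u\le y_b-\sigma$. This Slater condition gives the optimality system

$$
\left.\begin{gathered}\bar y=S\bar u,\qquad p=S(\bar y-y_d+\mu),\qquad\kappa(\bar u-u_d)+p=0,\\
\textstyle\int(y-\bar y)\,d\mu\le0\quad\text{for all }y\in C(\bar\Omega)\text{ with }y_a\le y\le y_b.\end{gathered}\right\}\tag{2.1}
$$

The operator $\lambda+S_h$ is invertible on $V_h$. Therefore $(\mathrm P_{\lambda,h})$ has a unique solution and a unique multiplier $\mu_h\in V_h$. With $v_h:=\lambda u_h+y_h$, they satisfy

$$
\left.\begin{gathered}y_h=S_hu_h,\qquad p_h=S_h(y_h-y_d+\mu_h),\qquad\kappa(u_h-P_hu_d)+p_h+\lambda\mu_h=0,\\
(\mu_h,\varphi_i)>0\ \Rightarrow\ v_h(x_i)=y_b(x_i),\qquad(\mu_h,\varphi_i)<0\ \Rightarrow\ v_h(x_i)=y_a(x_i).\end{gathered}\right\}\tag{2.2}
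$$

We write $s_h:=I_hy_b-v_h\ge0$ for the slack and put $\tilde p_h:=S(y_h-y_d+\mu_h)$. For nodes in a fixed compact subset of $\omega_0$, (S) and (2.2) imply

$$x_i\notin\mathcal A_h\quad\Rightarrow\quad(\mu-\mu_h,\varphi_i)\gtrsim h^n.\tag{2.3}$$

We begin with a global estimate. Its argument is standard, and any positive rate will suffice.

LEMMA 2.1. *There is an absolute constant $\alpha\in(0,1]$ such that*

$$\|\mu_h\|_{L^1(\Omega)}+\|\tilde p_h\|_{W^{1,1}(\Omega)}\lesssim1,\qquad\|u_h-\bar u\|+\|p_h-p\|+\lambda\|\mu_h\|\lesssim(\lambda+h)^\alpha.$$

*Proof:* Put $\varepsilon=\lambda+h$. We allow $\alpha$ to decrease during the proof.

The function $(\lambda+S_h)P_h\hat u$ is uniformly within $\sigma/2$ of $S\hat u$. Thus $P_h\hat u$ is feasible, and $\|u_h\|\lesssim1$. Testing the third equation of (2.2) with $u_h-P_h\hat u$ gives

$$\frac\sigma2\sum_i|(\mu_h,\varphi_i)|\le\big(\mu_h,(\lambda+S_h)(u_h-P_h\hat u)\big)\lesssim1.$$

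Hence $(\mu_h,g)=(\mu_h,P_hg)\lesssim\|g\|_{L^\infty}$ for all bounded $g$. This bounds $\mu_h$ in $L^1$, and therefore $\tilde p_h$ in $W^{1,1}\cap L^{5/2}$.

Let $f(u)=J(Su,u)$, and let $w$ be the truncation of $\bar u\in L^{5/2}(\Omega)$ at $\pm\varepsilon^{-1/2}$. Then $\|w-\bar u\|\lesssim\varepsilon^{1/8}$, and $(\lambda+S_h)P_hw=\bar y+O(\varepsilon^{1/8})$ uniformly. Consequently $P_h((1-t)w+t\hat u)$ is feasible for $t=C\varepsilon^{1/8}$. Comparing it with $u_h$ yields $f(u_h)\le f(\bar u)+C\varepsilon^{1/8}$.

The functions $(Su_h-y_b)_+$ and $(y_a-Su_h)_+$ are $O(\varepsilon)$ in $L^2(\Omega)$ and bounded in $C^{0,1/2}(\bar\Omega)$. They are therefore uniformly $O(\varepsilon^\alpha)$. By (2.1),

$$\frac\kappa2\|u_h-\bar u\|^2\le f(u_h)-f(\bar u)+\int(Su_h-\bar y)\,d\mu\lesssim\varepsilon^\alpha.$$

Finally,

$$\|p_h-\tilde p_h\|\lesssim h^2(1+\|\mu_h\|)\lesssim h^{2-n/2}.\tag{2.4}$$

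Subtracting the third equations of (2.1) and (2.2), we find $\lambda\mu_h=p-\tilde p_h+O(\varepsilon^\alpha)$ in $L^2$. So $p-\tilde p_h$ is $O(\varepsilon^\alpha)$ in $L^1$. It is also bounded in $L^{5/2}$. Interpolation gives a positive rate in $L^2$, and the remaining assertions follow. ∎

LEMMA 2.2. *Let $G\subset\Omega$ be open, $\theta\in C_c^\infty(G)$, and $\Theta v:=I_h(\theta v)$. For $v,w\in V_h$,*

$$\|\Theta v-\theta v\|\lesssim h\|v\|_G,\tag{2.5}$$
$$|a(\Theta v,w)-a(v,\Theta w)|\lesssim\|v\|_{H^1(G)}\|w\|_G,\tag{2.6}$$
$$|a(v,\Theta^2v)-a(\Theta v,\Theta v)|\lesssim\|v\|_G^2.\tag{2.7}$$

*Proof:* For (2.5), subtract a constant from $\theta$ on each element. Since $v$ is linear on each element, we also have $\|\Theta v-\theta v\|_{H^1}\lesssim h\|v\|_{H^1}$ elementwise, and likewise for $w$. By an inverse estimate for $w$, we may thus replace $\Theta$ by $\theta$ in (2.6). It remains to note that

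$$a(\theta v,w)-a(v,\theta w)=-(w,\,v\Delta\theta+2\nabla\theta\cdot\nabla v).$$

The difference in (2.7) equals $\frac12\sum_{i,j}a(\varphi_i,\varphi_j)(\theta(x_i)-\theta(x_j))^2v(x_i)v(x_j)$. Only neighbouring nodes contribute, and $|a(\varphi_i,\varphi_j)|\lesssim h^{n-2}$. ∎

LEMMA 2.3. *Let $G'\Subset G\subset\Omega$ be open. Suppose that $w\in V_h$ satisfies $|a(w,\chi)|\le M\|\chi\|$ for all $\chi\in V_h$ supported in $G$. Then*

$$\|w\|_{H^1(G')}^2\lesssim(M+\|w\|_G)\|w\|_G,\tag{2.8}$$

*and there is $\Psi\in H^2(\Omega)$ with*

$$\|\Psi\|_{H^2(\Omega)}+h^{-2}\|w-\Psi\|_{G'}\lesssim M+\|w\|_G.\tag{2.9}$$

*Proof:* Take $G'\Subset G''\Subset G$ and $\theta\in C_c^\infty(G'')$ with $\theta=1$ near $\overline{G'}$. Testing with $\Theta^2w$ and using (2.7) gives (2.8). By (2.6) and by (2.8) on $G''$, we have $|a(\Theta w,\chi)|\lesssim(M+\|w\|_G)\|\chi\|$ for all $\chi\in V_h$. Hence $\Theta w=S_hg$ with $\|g\|\lesssim M+\|w\|_G$, and we take $\Psi=Sg$. ∎

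The last lemma shows that $\mu_h$ converges to $\mu$ in the sense of distributions on $\omega$, however $\lambda$ and $h$ tend to zero.

LEMMA 2.4. *For all $\psi\in C_c^\infty(\omega)$,*

$$|(\mu_h,I_h\psi)-(\mu,\psi)|\lesssim\big(\|u_h-\bar u\|+\lambda\|\mu_h\|+h^2\big)\|\psi\|_{H^2}.$$

*Proof:* Let $e$ denote the bracket. The optimality systems give $\|y_h-\bar y\|+\|p_h-p\|\lesssim e$. Since $p$ is smooth in $\omega_0$, an inverse estimate shows that $p_h-p$ is $O(e/h)$ in $H^1$ near $\bar\omega$. The claim follows from

$$(\mu_h-\mu,I_h\psi)=a(p_h-p,I_h\psi-\psi)+(p_h-p,A\psi)-(y_h-\bar y,I_h\psi)$$

and the interpolation estimates for $\psi$. ∎

**3. Convergence of the multipliers.** In this section, $h\le\lambda$ and $\tau:=\lambda^3+h^2$. We compare the discrete solution with a local expansion in powers of $\lambda$. In $\omega_0$, define

$$
\begin{aligned}
&y^\lambda=(1-\lambda A+\lambda^2A^2)y_b,\qquad u^\lambda=Ay^\lambda,\qquad g^\lambda=\kappa A(u_d-u^\lambda)-y^\lambda+y_d,\\
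&p^\lambda=\kappa(u_d-u^\lambda)-\lambda(1-\lambda A)g^\lambda,\qquad\mu^\lambda=Ap^\lambda-y^\lambda+y_d.
\end{aligned}
$$

The functions $y^\lambda,u^\lambda,p^\lambda,\mu^\lambda$ differ from $\bar y,\bar u,p,\mu$ by $O(\lambda)$, locally with all derivatives. They satisfy

$$y^\lambda+\lambda u^\lambda=y_b+\lambda^3A^3y_b,\qquad\kappa(u^\lambda-u_d)+p^\lambda+\lambda\mu^\lambda=\lambda^3A^2g^\lambda.$$

Fix a cube $G_0$ with $\omega\Subset G_0\Subset\omega_0$. Multiply the four functions by a cut-off in $C_c^\infty(\omega_0)$ that equals one near $\overline{G_0}$, and put

$$Y=y_h-S_hAy^\lambda,\quad U=u_h-I_hu^\lambda,\quad Q=p_h-S_hAp^\lambda,\quad Z=\mu_h-I_h\mu^\lambda.$$

For $\chi\in V_h$ supported in $G_0$, (2.2) becomes

$$
\left.\begin{aligned}a(Y,\chi)&=(U+e_1,\chi),&\quad a(Q,\chi)&=(Z+Y+e_2,\chi),\\
\kappa U+Q+\lambda Z&=e_3,& s_h+Y+\lambda U&=e_4,\end{aligned}\right\}\tag{3.1}
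$$

where $\|e_j\|_{G_0}\lesssim\tau$ and $e_3,e_4\in V_h$. For a cube $G\subset G_0$, let

$$N(G):=\|Y\|_G+\|U\|_G+\|Q\|_G+\lambda\|Z\|_G+\tau/\lambda.$$

Lemma 2.1 gives $N(G_0)\lesssim\lambda^\alpha$. We show that this bound improves on smaller cubes.

LEMMA 3.1. *For cubes $G'\Subset G\subset G_0$, we have $N(G')\lesssim\tau/\lambda+\lambda^{\alpha/10}N(G)$.*

*Proof:* Write $N=N(G)$, and note that $\tau\le\lambda N$. Take cubes $G_1\Subset G_2\Subset G$ and $\theta\in C_c^\infty(G_2)$ with $0\le\theta\le1$ and $\theta=1$ near $\overline{G_1}$. Since $\Theta^2v=I_h(\theta^2v)$, the estimates (2.5) and (2.6) also apply to $\Theta^2$.

(i) By (2.5), the second equation of (3.1), and (2.7),

$$\lambda(Z,\theta^2Q)=\lambda\,a(Q,\Theta^2Q)+O(\lambda N^2)\ge-C\lambda N^2.$$

We multiply $Q+\lambda Z=e_3-\kappa U$ by $\theta$ and take squared norms. This gives

$$\|\theta Q\|^2+\lambda^2\|\theta Z\|^2\lesssim\|\theta U\|^2+\lambda N^2.\tag{3.2}$$

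(ii) By (2.2), $(\mu_h,\varphi_i)s_h(x_i)\le0$ for every $i$. Since $s_h\ge0$ and $\mu^\lambda\ge c>0$ on $G_0$,

$$(Z,\Theta^2s_h)\le-c\|s_h\|_{L^1(G_1)}.\tag{3.3}$$

We insert $s_h=e_4-Y-\lambda U$. From (3.1), (2.5) and (2.6), we obtain

$$
\begin{aligned}
(Z,\Theta^2Y)&=a(Q,\Theta^2Y)-(Y+e_2,\Theta^2Y)\\
&=a(Y,\Theta^2Q)+O(N\|Y\|_{H^1(G_2)})\\
&=(\theta^2U,Q)+O(N\|Y\|_{H^1(G_2)}+\lambda N^2),\\
\lambda(Z,\Theta^2U)&=(\theta^2U,\lambda Z)+O(\lambda N^2),\\
|(Z,\Theta^2e_4)|&\lesssim\tau\|\theta Z\|+\lambda N^2.
\end{aligned}
$$

Furthermore, $(\theta^2U,Q+\lambda Z)=-\kappa\|\theta U\|^2+O(\lambda N^2)$. Thus (3.3) yields

$$\|\theta U\|^2+\|s_h\|_{L^1(G_1)}\lesssim\tau\|\theta Z\|+\lambda N^2+N\|Y\|_{H^1(G_2)}.$$

With (3.2) and Young's inequality, we arrive at

$$\|U\|_{G_1}^2+\|Q\|_{G_1}^2+\lambda^2\|Z\|_{G_1}^2+\|s_h\|_{L^1(G_1)}\lesssim\frac{\tau^2}{\lambda^2}+\lambda N^2+N\|Y\|_{H^1(G_2)}.\tag{3.4}$$

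(iii) Each estimate in this step holds on every fixed cube compactly contained in $G$. By (2.8), $\|Y\|_{H^1}\lesssim N$. Hence (3.4) gives $\|s_h\|_{L^1}\lesssim N^2\lesssim\lambda^\alpha N$, and the last equation of (3.1) gives $\|Y\|_{L^1}\lesssim\lambda^\alpha N$. By the Gagliardo–Nirenberg inequality,

$$\|Y\|_{L^2}\lesssim\|Y\|_{L^1}^{2/(n+2)}\|Y\|_{H^1}^{n/(n+2)}\lesssim\lambda^{2\alpha/5}N.$$

A second use of (2.8) gives $\|Y\|_{H^1}\lesssim\lambda^{\alpha/5}N$. We insert this in (3.4) with $G_1=G'$. ∎

THEOREM 3.2. *Assume* (S), *and let $h\le\lambda$ with $\lambda$ sufficiently small. On every mesh,*

$$\|\mu_h-\mu\|_{L^2(\omega)}\lesssim\lambda+\frac{h^2}{\lambda^2},\qquad1-\vartheta_h\lesssim\Big(\lambda+\frac{h^2}{\lambda^2}\Big)^2.$$

*In particular, the choice $\lambda=h^{2/3}$ gives a multiplier error $O(h^{2/3})$.*

*Proof:* Apply Lemma 3.1 to $\lceil20/\alpha\rceil$ successive pairs of nested cubes between $G_0$ and $\omega$. This gives $N(\omega)\lesssim\tau/\lambda+\lambda^2\lesssim\tau/\lambda$, so $\|Z\|_\omega\lesssim\tau/\lambda^2$. Since $I_h\mu^\lambda-\mu=O(\lambda)$, the first estimate follows. It holds on a slightly larger cube as well. By (2.3), the star of each node of $\omega$ outside $\mathcal A_h$ contributes at least $ch^n$ to the squared error on that cube. This proves the second estimate. ∎

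**4. A lower bound on irregular meshes.** We measure the irregularity of the mesh, relative to the bound, by

$$\varrho_h:=\sum_{i:\ \operatorname{supp}\varphi_i\subset\omega}|a(I_hy_b-y_b,\varphi_i)|.$$

Each term is $O(h^n)$ and can be computed on a single star, without solving any equation.

THEOREM 4.1. *Assume* (S), *and let $\lambda\ge0$ and $h$ be sufficiently small. On every mesh,*

$$\varrho_h\lesssim(\lambda+h)^\alpha+\Big(1+\frac{\lambda^2}{h^2}\Big)\|\mu_h-\mu\|_{L^1(\omega)}.$$

*In particular, $\|\mu_h-\mu\|_{L^1(\omega)}\gtrsim\min\{1,h^2/\lambda^2\}$ on any family of meshes with $\inf\varrho_h>0$.*

*Proof:* Let $d=\|\mu_h-\mu\|_{L^1(\omega)}$. The nodes within $5h$ of $\partial\omega$ contribute $O(h)$ to $\varrho_h$. By (2.3), the other nodes whose star contains a node outside $\mathcal A_h$ contribute $O(d)$.

On the star of each remaining node we have $I_hy_b=y_h+\lambda u_h$. Since $y_b=\bar y$ there, (2.2) gives

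$$a(I_hy_b-y_b,\varphi_i)=(u_h-\bar u,\varphi_i)+\lambda a(P_hu_d,\varphi_i)-\frac\lambda\kappa(y_h-y_d+\mu_h,\varphi_i)-\frac{\lambda^2}\kappa a(\mu_h,\varphi_i).\tag{4.1}$$

For $v\in V_h$ and $g\in H^2(\omega)$, sums over these nodes satisfy

$$\sum_i|a(v,\varphi_i)|\lesssim h^{-2}\|v-g\|_{L^1(\omega)}+\|g\|_{H^2(\omega)}.$$

To see this, write $v=(v-I_hg)+(I_hg-g)+g$. Use an inverse estimate for the first term, an interpolation estimate for the second, and integration by parts for the third. It follows that

$$\sum_i|a(P_hu_d,\varphi_i)|\lesssim1,\qquad\sum_i|a(\mu_h,\varphi_i)|\lesssim1+h^{-2}d.$$

Now sum the absolute values in (4.1) and apply Lemma 2.1. ∎

**5. Randomly perturbed meshes.** In this section we add the following assumption.

**(R)** *The matrix $D^2y_b(x)$ is nonzero for every $x\in\bar\omega$. The mesh is obtained from an arbitrary conforming triangulation, with nodes $x_i^0$, element diameters at most $h$ and inradii at least $2c_0h$, as follows. Boundary nodes are kept. The interior nodes $x_i$ are independent and uniformly distributed in the balls $B(x_i^0,\delta h)$, where $0<\delta\le c_0$ is fixed.*

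No element degenerates while the nodes move in these balls, so every realization is a mesh in the sense of Section 1.

Choose $b\in C_c^\infty(\omega_0)$ with $b=y_b$ near $\bar\omega$. Let $V_h^0=V_h\cap H^1_0(\Omega)$, and let $b_h\in V_h^0$ solve $(\nabla b_h,\nabla\chi)=(-\Delta b,\chi)$ for all $\chi\in V_h^0$. We study the nodal error

$$\xi:=I_hb-b_h.$$

It depends on the mesh and on $b$, but not on $\lambda$. The usual $L^2$-estimate gives $\|b-b_h\|+\|\xi\|\lesssim h^2$.

**5.1. General position of the nodal errors.** The boundary of the star of an interior node is a triangulated sphere of dimension $n-1$. Consider such a sphere with $k$ vertices and coherently oriented facets $F$, and place its vertices at points of $\mathbb R^{n-1}$. Let $\sigma_F$ be the signed volume of the image of $F$. If all $\sigma_F$ are nonzero, a vector $z\in\mathbb R^k$ of vertex values has a gradient $\nabla_Fz\in\mathbb R^{n-1}$ on each image. We put

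$$\mathcal D(z):=\sum_F\sigma_F|\nabla_Fz|^2.$$

This quadratic form is in general indefinite. Boundary integrals over adjacent facets cancel, so $\sum_F\sigma_F\nabla_Fz=0$. Hence the kernel of the matrix of $\mathcal D$ contains the $n$-dimensional space of affine functions on $\mathbb R^{n-1}$.

LEMMA 5.1. *Let $n=2$ or $n=3$. For every triangulated $(n-1)$-sphere, the vertices can be placed so that all $\sigma_F$ are nonzero and $\mathcal D$ has rank $k-n$.*

*Proof:* For $n=2$, choose distinct positions $t_j$. With cyclic indices, $\mathcal D(z)=\sum_j(z_{j+1}-z_j)^2/(t_{j+1}-t_j)$. A vector is in the kernel exactly if all its difference quotients agree, that is, if it is affine.

For $n=3$, we use induction on $k$. If $k=4$, place one vertex inside the triangle formed by the others. The three triangles at this vertex have the same orientation. So $\mathcal D$ is nonzero on its hat function and has rank one.

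If $k>4$, the sphere has an edge whose contraction gives a triangulated sphere with $k-1$ vertices [16]. Place the smaller sphere according to the induction hypothesis. By a small perturbation, we may assume that its vertices are distinct. Split the contracted vertex $x$ into $x$ and $x+\varepsilon w$. The two new triangles have third vertices $x+v_1$ and $x+v_2$, where $v_1\ne v_2$ are nonzero. With suitable numbering, their signed areas are $\frac\varepsilon2\det(w,v_1)$ and $-\frac\varepsilon2\det(w,v_2)$. Choose $w$ not parallel to $v_1$, to $v_2$, or to the nonzero vector $v_1/|v_1|^2-v_2/|v_2|^2$.

As coordinates, use the values $z'$ on the smaller sphere and a number $\zeta$, the value at $x+\varepsilon w$ being $z'(x)+\sqrt\varepsilon\,\zeta$. As $\varepsilon\downarrow0$, the form converges in these coordinates to

$$\mathcal D'(z')+\frac{\zeta^2}2\Big(\frac{|v_1|^2}{\det(w,v_1)}-\frac{|v_2|^2}{\det(w,v_2)}\Big),$$

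where $\mathcal D'$ belongs to the smaller sphere. The bracket is nonzero by the choice of $w$. So the limit has rank $k-3$, and $\mathcal D$ has at least this rank for small $\varepsilon$. ∎

LEMMA 5.2. *Assume* (R). *There is $\gamma_0\in(0,1]$, depending only on $n$ and $c_0$, with the following property. For every set $I$ of $n+2$ indices with $x_j^0\in\omega$, and for $h^{1/3}\le\eta\le1$,*

$$\mathbb P\big(\text{there is an affine }\ell\text{ with }|\xi(x_j)-\ell(x_j)|\le\eta h^2\text{ for all }j\in I\big)\lesssim\eta^{\gamma_0}.$$

*Proof:* (i) *Reduction to one node.* Almost surely, any $n+1$ of these nodes are affinely independent. The $n+2$ nodes satisfy an affine dependence. Let $i$ be the index of a coefficient of largest modulus. Then the barycentric coordinates $\beta_j$ with respect to the other $n+1$ nodes satisfy $|\beta_j(x_i)|\le1$. On the event in question,

$$\Big|\xi(x_i)-\sum_{j\in I\setminus\{i\}}\beta_j(x_i)\xi(x_j)\Big|\le(n+2)\eta h^2.\tag{5.1}$$

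There are only $n+2$ choices, so we may fix $i$. We condition on all nodes other than $x_i$. As a set, the star $B$ of $x_i$ is then independent of the position of $x_i$.

Let $q$ be the quadratic Taylor polynomial of $b$ at $x_i^0$. Put $g=-\Delta q$ in $B$ and $g=-\Delta b$ elsewhere. Let $W\in V_h^0$ solve $(\nabla W,\nabla\chi)=(g,\chi)$ for all $\chi\in V_h^0$. Inverse and Sobolev inequalities give

$$\|W-b_h\|_{L^\infty}\lesssim h^{-n/6}\|g+\Delta b\|_{L^{6/5}}\lesssim h^{1+2n/3}\le h^{7/3}.$$

Thus (5.1) and $|\beta_j(x_i)|\le1$ imply $|R|\lesssim\eta h^2$, where

$$R:=q(x_i)-W(x_i)-\sum_{j\in I\setminus\{i\}}\beta_j(x_i)\big(b(x_j)-W(x_j)\big).\tag{5.2}$$

From now on, take $x_i^0$ as the origin, and measure lengths in units of $h$ and the values of $b,q,W,R$ in units of $h^2$. This leaves $D^2q$ unchanged. We have to estimate $\mathbb P(|R|\le C\eta)$. Fix a unit vector $e$, depending only on $D^2q$, with $|e^\top D^2q\,e|\gtrsim1$. Write $x_i=x'+te$ with $x'\perp e$, and fix $x'$. Call $t$ *admissible* if $|x'+te|\le\delta$.

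(ii) *Elimination of the surrounding mesh.* Let $\partial B$ have $k$ vertices and $l$ facets. Both numbers are bounded in terms of $n$ and $c_0$. Fix a facet $F_0$, and let $K$ be the set of the $m=k-n$ vertices of $\partial B$ outside $F_0$. Then

$$V_h^0=V^*\oplus\operatorname{span}\{\varphi_j:j\in K\},\qquad V^*:=\{\chi\in V_h^0:\chi\text{ is affine on }B\}.$$

Indeed, the affine part of a function on $B$ is determined by its restriction to the simplex spanned by $x_i$ and $F_0$.

The space $V^*$ does not depend on $t$. For $\chi\in V^*$, the numbers $(g,\chi)$ and $(\nabla\chi,\nabla\varphi_j)$ do not depend on $t$ either, because $\int_B\nabla\varphi_j\,dx$ is a boundary integral. The numbers $(g,\varphi_j)$ are affine in $t$, because $g$ is constant on $B$. Eliminating the component in $V^*$, we obtain

$$W=W_0+\sum_{j\in K}z_j(t)(W_j+\varphi_j),\qquad(M_0+M(t))z(t)=f_0+tf_1.\tag{5.3}$$

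Here the functions $W_0,W_j\in V^*$, the matrix $M_0$ and the vectors $f_0,f_1$ are independent of $t$, and

$$M(t)_{jj'}=\int_B\nabla\varphi_j\cdot\nabla\varphi_{j'}\,dx.$$

For admissible $t$, the matrix $M_0+M(t)$ is a Schur complement of the stiffness matrix. It is therefore positive definite and bounded above by $((\nabla\varphi_j,\nabla\varphi_{j'}))_{j,j'\in K}$, which is $O(1)$.

(iii) *Continuation to large $t$.* Project $\partial B$ to $e^\perp$, and define $\sigma_F$ and $\mathcal D$ from the projected vertices. Almost surely all $\sigma_F$ are nonzero. The volume $\nu_F(t)$ of the simplex spanned by $x_i$ and $F$ is affine in $t$. With a suitable orientation, its slope is $\sigma_F/n$. On this simplex, $\nu_F(t)\nabla\varphi_j$ is also affine in $t$, by Cramer's rule. Hence, with $\Pi=\prod_F\nu_F$, the entries of $\Pi(M_0+M)$ are polynomials of degree at most $l+1$.

We use these formulas for all real $t$. As $t\to\infty$, the gradient of $\varphi_j$ on the simplex over $F$ tends to that of the affine function which has the same values on $F$ and is constant along $e$. Therefore $M(t)/t\to\mathcal D_K/n$, where $\mathcal D_K$ is the matrix of $\mathcal D$ on the vectors that vanish on $F_0$. Consequently

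$$D(t):=\det\big(\Pi(t)(M_0+M(t))\big)$$

has degree at most $d:=m(l+1)$, and its coefficient of $t^d$ is

$$\Lambda=n^{-d}\det\Big(\Big(\prod_F\sigma_F\Big)\mathcal D_K\Big).$$

This coefficient is a polynomial in the projected vertices of $\partial B$. It does not involve $M_0$ or $x'$. The vectors vanishing on $F_0$ form a complement of the affine ones, so Lemma 5.1 shows that $\Lambda$ is not the zero polynomial.

By (5.3) and Cramer's rule, each $Dz_j$ is a polynomial of degree at most $d$. Thus $DW(x_j)$ has degree at most $d$ for $j\ne i$. Since $W_0$ and the $W_j$ are affine on $B$, the polynomial $DW(x_i)$ has degree at most $d+1$. The $\beta_j(x_i)$ are affine in $t$. Only the term $q(x_i)$ in (5.2) therefore contributes to the degree $d+2$, and

$$D(t)R(t)=\tfrac12(e^\top D^2q\,e)\,\Lambda\,t^{d+2}+\text{terms of lower degree}.\tag{5.4}$$

(iv) *The probability.* If a polynomial of degree $r\ge1$ with leading coefficient $c_r$ has modulus at most $\varepsilon$ at $t$, then $t$ is within $(\varepsilon/|c_r|)^{1/r}$ of a complex root. For admissible $t$ we have $|D(t)|\lesssim1$. Hence (5.4) and integration over $x'$ give

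$$\mathbb P\big(|R|\le C\eta\ \big|\ x_j,\ j\ne i\big)\lesssim(\eta/|\Lambda|)^{1/(d+2)}.$$

Up to sign, the polynomial $\Lambda$ depends only on the combinatorial type of $(\partial B,F_0)$. It thus belongs to a finite list determined by $n$ and $c_0$. Its variables have a bounded joint density on a bounded set. The same one-variable estimate, with induction on the number of variables, gives $\mathbb P(|\Lambda|\le\sqrt\eta)\lesssim\eta^{\gamma'}$ for some $\gamma'>0$ determined by this list. Altogether, $\mathbb P(|R|\le C\eta)\lesssim\eta^{\gamma'}+\eta^{1/(2d+4)}$. ∎

**5.2. The discrete active set.** Fix an open set $G$ with $\omega\Subset G\subset\Omega$. We call $z\in V_h$ *$\varepsilon$-flat* if $z=\Psi+\Phi+\rho$ on $G$ with

$$h^2\|\Psi\|_{H^2(G)}+h\|\Phi\|_{W^{1,1}(G)}+\|\rho\|_{L^1(G)}\le\varepsilon h^2.$$

The next lemma holds for all such functions at once. In particular, $z$ may depend on the mesh.

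LEMMA 5.3. *Assume* (R), *and let $\varepsilon>0$. There is a random variable $X$ with $\mathbb EX\lesssim(\varepsilon+h)^{\gamma_1}$ such that every $\varepsilon$-flat function agrees with $\xi$ on at most the fraction $X$ of the nodes in $\omega$. Here $\gamma_1>0$ depends only on $n$ and $c_0$.*

*Proof:* We may assume $\varepsilon+h\le1$. Put $\eta=(\varepsilon+h)^{1/3}$ and $L=\eta^{-\gamma_0/30}$. Divide $\omega$ into equal cubes $C$ with side between $Lh$ and $2Lh$. Assign nodes to cubes by their unperturbed positions. Only a fraction $O(h)$ of the nodes in $\omega$ remains unassigned.

Call a cube *bad* if the event of Lemma 5.2 occurs for some $n+2$ of its nodes. A cube has $O(L^n)$ nodes and $n(n+2)\le15$. Hence the fraction $X_0$ of bad cubes satisfies

$$\mathbb EX_0\lesssim L^{15}\eta^{\gamma_0}=\eta^{\gamma_0/2}.$$

Let $z$ be $\varepsilon$-flat. Enlarge each cube by $3h$ in all directions. On the enlarged cube, approximate $\Psi$ by an affine function and $\Phi$ by a constant. The Poincaré inequalities, bounded overlap and an inverse estimate give affine functions $\ell_C$ with

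$$h^n\sum_C\ \sum_{x_i\text{ assigned to }C}|z(x_i)-\ell_C(x_i)|\lesssim L^2\varepsilon h^2.$$

So the fraction of nodes with $|z(x_i)-\ell_C(x_i)|>\eta h^2$ is $O(L^2\varepsilon/\eta)=O(\eta)$. In a cube that is not bad, at most $n+1$ of the other nodes can satisfy $\xi(x_i)=z(x_i)$. We may therefore take $X$ to be a constant multiple of $X_0+L^{-n}+\eta$. ∎

We can now prove the main result.

THEOREM 5.4. *Assume* (S) *and* (R), *and let $\lambda\ge0$ and $h$ be sufficiently small. There is $\gamma\in(0,1]$, depending only on $n$ and $c_0$, such that the following holds.*

(i) *If $\lambda\le h$, then $\mathbb E\,\vartheta_h\lesssim(h+\lambda/h)^\gamma$.*

(ii) *If $\lambda\le h$ and $1<r\le\infty$, then $\mathbb E\|\mu_h\|_{L^r(\omega)}\gtrsim(h+\lambda/h)^{-\gamma(1-1/r)}$.*

(iii) *For all such $\lambda$ and $h$, we have $\mathbb E\|\mu_h-\mu\|_{L^1(\omega)}\gtrsim\min\{1,h^2/\lambda^2\}$.*

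*Consequently, if $\lambda=\lambda(h)\to0$ and $1\le r\le2$, then*

$$\mathbb E\|\mu_h-\mu\|_{L^r(\omega)}\to0\quad\Longleftrightarrow\quad\lambda/h\to\infty.$$

*Proof:* (i) At each node of $\mathcal A_h\cap\omega$, the function $\xi$ agrees with

$$z:=(y_h-b_h)+\lambda u_h.$$

We show that $z$ is flat on a small fixed neighbourhood $G$ of $\bar\omega$. For $\chi\in V_h$ supported near $\bar\omega$, where $b=\bar y$,

$$a(y_h-b_h,\chi)=(u_h-\bar u,\chi)+(b-b_h,\chi).$$

Also $y_h-b_h=O(h^\alpha)$ in $L^2$ there. Lemmas 2.1 and 2.3 give $\Psi$ with

$$\|\Psi\|_{H^2}+h^{-2}\|y_h-b_h-\Psi\|_G\lesssim h^\alpha.$$

Put $\Phi=\lambda(u_d-\tilde p_h/\kappa)$, so that $\|\Phi\|_{W^{1,1}}\lesssim\lambda$. By (2.2),

$$\lambda u_h-\Phi=\lambda(P_hu_d-u_d)-\frac\lambda\kappa(p_h-\tilde p_h)-\frac{\lambda^2}\kappa\mu_h.$$

By (2.4) and Lemma 2.1, the $L^1$-norm of this function is at most

$$Ch^2\lambda(1+\|\mu_h\|)+C\lambda^2\lesssim h^{2+\alpha}+\lambda^2.$$

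Thus $z$ is $\varepsilon$-flat with $\varepsilon=C(h^\alpha+\lambda/h)$, for every realization of the mesh. Lemma 5.3 proves (i).

(ii) Fix a nonzero $\psi\in C_c^\infty(\omega)$ with $0\le\psi\le1$. By Lemmas 2.1 and 2.4, (2.2), and Hölder's inequality,

$$1\lesssim(\mu_h,I_h\psi)\le\sum_{x_i\in\mathcal A_h}\psi(x_i)(\mu_h,\varphi_i)\lesssim\vartheta_h^{1-1/r}\|\mu_h\|_{L^r(\omega)}.$$

Now use (i) and Jensen's inequality.

(iii) For $\chi\in V_h$ supported in $\omega$,

$$a(\xi,\chi)=a(I_hy_b-y_b,\chi)+(b-b_h,\chi).$$

Each term of $\varrho_h$ is $O(h^n)$. The Cauchy–Schwarz inequality therefore gives $|a(\xi,\chi)|\lesssim(\sqrt{\varrho_h}+h^2)\|\chi\|$.

Suppose that $\varrho_h\le\varepsilon^2$. By Lemma 2.3, $\xi$ itself is then $C(\varepsilon+h^2)$-flat near a fixed smaller cube. It agrees with itself at every node, so the variable $X$ of Lemma 5.3 for that cube is at least one. Markov's inequality yields

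$$\mathbb P(\varrho_h\le\varepsilon^2)\lesssim(\varepsilon+h)^{\gamma_1}.$$

For a fixed small $\varepsilon$ and all small $h$, this probability is at most $1/2$. Theorem 4.1 now gives (iii). The final equivalence follows from (iii) and Theorem 3.2. ∎

REMARK 5.5. *The exponent $\gamma$ obtained here is small, and we do not claim that it is optimal. Theorem 5.4 says nothing about constant or affine bounds, for which $\varrho_h=0$. By a change of sign, all results hold for an active lower bound as well.*

**6. Consequences for the control.** Throughout this section, $\lambda=0$ and $e_h:=\|u_h-\bar u\|+h^2$. Gaps in the discrete active set force an error in the control.

LEMMA 6.1. *Let $c>0$ be fixed. If $\omega$ contains at least $cH^{-n}$ disjoint open cubes of side $H\le1$ that do not meet $\mathcal A_h$, then $e_h\gtrsim H^2$.*

*Proof:* Place a scaled copy of one nonnegative bump function in each cube, and let $\psi$ be their sum. Then $(\mu,\psi)\gtrsim1$ and $\|\psi\|_{H^2}\lesssim H^{-2}$. By (2.2), $(\mu_h,I_h\psi)\le0$. Now apply Lemma 2.4. ∎

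COROLLARY 6.2. *Under* (S) *and* (R), *with $\lambda=0$ and $h$ small, we have $\mathbb E\|u_h-\bar u\|\gtrsim h^{2-2\gamma/n}$.*

*Proof:* With probability at least $1/2$, the set $\mathcal A_h\cap\omega$ has $O(h^{\gamma-n})$ elements. Divide $\omega$ into cubes whose side $H$ is a sufficiently small multiple of $h^{1-\gamma/n}$. At least half of them then miss $\mathcal A_h$. Lemma 6.1 applies, and $h^2=o(H^2)$. ∎

**6.1. A mesh on which the order is at most one.** Let $n=2$, and let $y_b=|x|^2$ near $\bar\omega$. Start with a mesh that, near $\bar\omega$, consists of the squares of $h\mathbb Z^2$ cut by parallel diagonals. Put $H=h\lceil h^{-1/2}\rceil$. Fix one of these triangles, and split each of its translates by $H\mathbb Z^2$ that lies in $\omega$ into three triangles at its centroid. Only a fraction $O(h)$ of the elements is changed.

THEOREM 6.3. *Assume* (S), *$n=2$, $\lambda=0$, and $y_b=|x|^2$ near $\bar\omega$. On the meshes just described, $\|u_h-\bar u\|\gtrsim h$ for all small $h$.*

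*Proof:* It suffices to show $e_h\gtrsim h$. We may assume $e_h\le\varepsilon h$ with a small fixed $\varepsilon$. Write

$$s_h=s^0+\sum_T\beta_T\varphi_T,$$

where $s^0$ is piecewise linear on the original mesh and $\varphi_T$ is the hat function of the centroid $x_T$ of a split triangle $T$. For $\chi\in V_h$ supported in $\omega$,

$$(\nabla s_h,\nabla\chi)=(\nabla(I_hy_b-y_b),\nabla\chi)+(g,\chi),\qquad g:=\bar u-u_h-\bar y+y_h,\tag{6.1}$$

and $\|g\|\lesssim e_h$. Each $\nabla\varphi_T$ has mean zero on $T$, so it is orthogonal to the gradients of all piecewise linear functions on the original mesh.

We have $\|\nabla\varphi_T\|^2=6$ and $\int\varphi_T\,dx=h^2/6$. At $x_T$, the function $|x|^2$ lies below its linear interpolant on $T$ by $4h^2/9$. Taking $\chi=\varphi_T$ in (6.1) therefore gives

$$6\beta_T=-6\cdot\frac{4h^2}9+4\cdot\frac{h^2}6+O(he_h)=-2h^2+O(\varepsilon h^2).$$

Since $s_h(x_T)\ge0$, we conclude that

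$$s^0(x_T)\ge h^2/4\quad\text{for every split triangle }T.\tag{6.2}$$

The five-point stencil is exact for quadratic functions. For test functions on the original mesh, (6.1) thus reduces to $(\nabla s^0,\nabla\chi)=(g,\chi)$. Moreover, $\|s^0\|_\omega\lesssim e_h$. Fix a square $\omega'\Subset\omega$. Lemma 2.3 on the original mesh, with inverse and interpolation estimates, gives $\Psi$ such that

$$\|\Psi\|_{H^2}\lesssim e_h,\qquad\|s^0-\Psi\|_{L^\infty(\omega')}\lesssim he_h.$$

The centroids form a square lattice of spacing $H$. At least half of the lattice squares $C\subset\omega'$ satisfy $\|D^2\Psi\|_C\lesssim He_h$. On such a square, $\Psi$ is uniformly within $O(H^2e_h)$ of an affine function. Hence $s^0$ is within $O(\varepsilon h^2)$ of that function. By (6.2) at the four corners, $s^0>0$ throughout $C$ if $\varepsilon$ is small.

All nodes in the open square $C$ are original nodes, and $s_h=s^0$ there. So none of them belongs to $\mathcal A_h$. Lemma 6.1 gives $e_h\gtrsim H^2\ge h$. ∎

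**6.2. An example with a smooth solution.** The assumptions of the lower bounds are compatible with any amount of regularity. Let $\omega_0\Subset\Omega$ be a ball, and choose $\bar y\in C_c^\infty(\Omega)$ with $\bar y=|x|^2$ in $\omega_0$. Let $\mu\ge0$ be smooth and positive exactly in $\omega_0$. Let $\zeta\ge0$ be smooth and zero exactly on $\bar\omega_0$. Put

$$y_b=\bar y+\zeta,\qquad y_a=\min\bar y-1,\qquad u_d=A\bar y,\qquad y_d=\bar y+\mu.$$

Then (2.1) holds with $\bar u=u_d$ and $p=0$. Assumption (S) is satisfied, and $D^2y_b$ is twice the identity in $\omega_0$. Control, state and multiplier can all be approximated in $V_h$ with $L^2$-error $O(h^2)$. Nevertheless, for $\lambda=0$ the multipliers diverge on perturbed meshes, and the controls converge with order at most one on the meshes of Section 6.1. In the plane, no smoothness assumption can therefore raise the order one known from [2, 4] on general quasi-uniform meshes with curved bounds.

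Our results concern the exact solution of $(\mathrm P_{\lambda,h})$, so they apply whether it is computed by an interior point method or by an active set strategy. They agree qualitatively with the experiment in [12], in which the multiplier error first falls and then rises as $\lambda$ decreases. They do not cover that experiment literally: it uses a disc and locally refined meshes, and it imposes complementarity on the nodal values of $\mu_h$ rather than on the moments in (2.2).
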